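# The price of cautious forecasts under constrained tail risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression with a constraint on the Conditional Value-at-Risk (CVaR) of the residuals is meant to cap the average of the worst over-predictions. We determine how much accuracy is lost when the cap must hold in a long rolling-window backtest. We assume bounded iid data, a window of $n$ observations, $k\le n$ covariates with bounded slopes, a CVaR level above $2/3$, and a small positive cap. The errors may depend on the covariates. Under absolute error loss, the minimax excess loss is of order $n^{-1/4}+\sqrt{k/n}$. If the conditional density of the response is bounded by a sufficiently large constant, it is of order $n^{-1/3}+\sqrt{k/n}$. The lower bounds hold for every forecasting rule, and are attained by a rule built from linear programs. The constrained least absolute deviations estimator itself can exceed the cap by one eighth in the limit. Under squared error loss with $k$ fixed, the minimax rate over all bounded laws is $n^{-1/2}$, and constrained least squares attains it after a shift.

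*JEL classification:* C14; C53; C61

*Keywords:* Conditional value-at-risk; Constrained regression; Backtesting; Minimax lower bound; Estimation risk

## 1. Introduction

A forecaster who promises that the worst over-predictions will average no more than a stated amount is judged on a track record. Models are refitted as data arrive, so this record mixes the errors of many different fits. Mixing is harmless for a limit on Value-at-Risk (VaR), because a bound on an exceedance probability survives averaging. A bound on Conditional Value-at-Risk (CVaR) need not survive: every fit may respect it while the record does not.

Trindade et al. (2007) obtain cautious forecasts by minimizing absolute or squared error subject to a CVaR constraint on the residuals. They call these criteria $CL_1$ and $CL_2$. They prove convergence to the population solution when that solution is unique and the errors are independent of the covariates. They also interpret the fit, heuristically, as capping the tail mean of the over-predictions that result from its use. We ask how far this interpretation can be strengthened into a finite sample guarantee, by their estimators or by any other method.

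Risk computed jointly over the sample and the future outcome is studied by Bignozzi and Tsanakas (2016) and Pitera and Schmidt (2018). Conformal methods control it without distributional assumptions for exceedance probabilities and bounded expected losses (Vovk et al., 2005; Angelopoulos et al., 2024). Yeh et al. (2025) extend this control to CVaR by fixing its auxiliary threshold before calibration, and Chen et al. (2026) control CVaR online using feedback from past losses. The preprint *A complete characterization of risk functionals for conformal risk control* (2026) shows that direct conformal calibration fails for CVaR, with an excess risk that need not vanish.

The closest work is that of Besbes and Rieger (2026a,b), who evaluate data-driven decisions by this joint CVaR. They show that the extra risk due to sampling vanishes when the decision converges to a constant. They also show that sample average approximation can have nonvanishing regret in the newsvendor problem. Our example in Section 5 is a regression counterpart of the latter result, and we claim no priority for rates in their one-dimensional model.

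This paper finds the minimax cost of the guarantee in regression. After defining the problem in Section 2, we give matching lower and upper bounds for absolute error in Section 3, jointly in the sample size, the number of covariates, and a bound on the density. The cost exceeds the usual root-$n$ order even with one binary covariate, but this additional part does not grow with the dimension. In Section 4 we show that squared error escapes it, and that a shifted $CL_2$ fit is rate optimal in fixed dimension. We conclude in Section 5 with a four-point distribution on which $CL_1$ fails its backtest for all large windows.

## 2. Risk measures: conditional and pooled CVaR

Let $(\mathbf X,Y),(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ be iid with law $P$ on $\mathbb R^k\times\mathbb R$. We write $Pf$ for integration over one observation, $P_nf$ for the sample average, and $\mathbb E$ for expectation over all sources of randomness. The over-prediction of a forecast $g$ is $L_g:=g(\mathbf X)-Y$.

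Fix $\alpha\in(0,1)$ and a cap $\omega\in[0,1]$, and put $b:=1-\alpha$. With $[a]^+:=\max\{a,0\}$,

$$\mathrm{CVaR}_\alpha(L_g)=\min_{t\in\mathbb R}\psi(g,t),\qquad \psi(g,t):=t+b^{-1}P[L_g-t]^+ , \tag{1}$$

and the minimum is attained at any $\alpha$-quantile of $L_g$ (Rockafellar and Uryasev, 2002). The function $\psi$ is jointly convex. Its right derivative in $t$ is $b^{-1}\{P(L_g\le t)-\alpha\}$, and $\psi(g-c,t-c)=\psi(g,t)-c$ for constants $c$. Let $\hat\psi$ denote the version with $P_n$ in place of $P$.

Let $\mathcal P_{k,M}$ be the set of laws with $\|\mathbf X\|_1\le1$ and $|Y|\le1$ under which $Y$ has a conditional density, given $\mathbf X$, bounded by $M$. For $M=\infty$ no density is required. The linear forecasts are

$$\mathcal G:=\{\mathbf x\mapsto\beta_0+\boldsymbol\beta'\mathbf x:\ \beta_0\in\mathbb R,\ \boldsymbol\beta\in[-1,1]^k\}.$$

Our upper bounds use only that the slopes range over a compact convex set on which $|\boldsymbol\beta'\mathbf X|\le1$. For $j=1,2$, the $CL_j$ estimator solves

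$$\min_{g\in\mathcal G}P_n|L_g|^j\quad\text{s.t.}\quad\min_t\hat\psi(g,t)\le\omega . \tag{2}$$

Let $R_j^*(P)$ be the optimal value of the same problem under $P$. Both problems have solutions, and every solution has $|\beta_0|\le2$. Indeed, moving any other intercept to the nearest point of $[-2,2]$ lowers the loss and preserves feasibility. Minimizers are always chosen measurably.

A *rule* maps the sample to a forecast $\hat g$. It may be randomized, and $\hat g$ need not be linear. Its *conditional CVaR* is $\min_t\psi(\hat g,t)$. Its *pooled CVaR* is computed from the joint law of the sample and the new observation:

$$\mathrm{CVaR}_\alpha\big(\hat g(\mathbf X)-Y\big)=\min_t\mathbb E\,\psi(\hat g,t)\ \ge\ \mathbb E\min_t\psi(\hat g,t). \tag{3}$$

The two sides differ because, on the left, one threshold must serve for all samples.

**Remark 1.** Suppose that the rule is refitted each day on the latest $n$ observations of an iid sequence. Its one-step errors are then stationary and ergodic. If they are integrable, their empirical CVaR converges with probability one to the left side of (3). Thus the pooled CVaR is what a long backtest reports.

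Call a rule *cautious* on a class of laws if its pooled CVaR is at most $\omega$ under every law in the class. Its *regret* is $\mathbb E|\hat g(\mathbf X)-Y|^j-R_j^*(P)$. The price of caution is

$$\mathcal R_j(n,k,M):=\inf_{\hat g\text{ cautious on }\mathcal P_{k,M}}\ \sup_{P\in\mathcal P_{k,M}}\Big\{\mathbb E|\hat g(\mathbf X)-Y|^j-R_j^*(P)\Big\}.$$

## 3. Least absolute deviations with CVaR constraints

Our main result limits the accuracy of every cautious rule. Its proof is in Appendix A.

**Theorem 2 (Lower bound).** *Let $2/3<\alpha<1$ and $0<\omega\le1/4$. There is $c>0$, depending only on $\alpha$ and $\omega$, such that for $1\le k\le n$ and $10/\omega\le M\le\infty$,*

$$\mathcal R_1(n,k,M)\ \ge\ c\left(\min\Big\{n^{-1/4},\,(M/n)^{1/3}\Big\}+\sqrt{k/n}\right). \tag{4}$$

The exponents can be understood as follows. Absolute error can be nearly flat along a segment of feasible forecasts whose VaRs differ. A rule with regret $r$ must cross this segment while the law changes by only $O(r)$. Its VaR must therefore fluctuate between samples by about $1/(r\sqrt n)$. Pooling charges for this fluctuation linearly at an atom, and quadratically under a bounded density. Equating the charge with $r$ gives $n^{-1/4}$ and $n^{-1/3}$, respectively. Related conflicts between accuracy and reproducibility appear in Ahn et al. (2022) and Impagliazzo et al. (2022).

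**Remark 3.** The first term of (4) needs only one binary covariate, on which the error distribution depends. Removing the bound on the slopes can only increase the regret. Tolerating a small violation does not help either. A rule with regret at most $r$ and pooled CVaR at most $\omega+v$, where $v\ge0$, becomes cautious when lowered by $v$. Hence $r+v$ obeys the same bound.

To attain (4), we stabilize only the threshold $t$. For a tuning constant $\mu\ge1$, define

$$\hat\Psi(g,t):=\sup_{d\in\mathbb R}\Big\{\hat\psi(g,t+d)-\frac{\mu d^2}{2b}\Big\}, \tag{5}$$

$$\hat J(g,t):=P_n|L_g|+2[\hat\Psi(g,t)-\omega]^+,\qquad \hat V(t):=\min_{g\in\mathcal G}\hat J(g,t).$$

The supremum in (5) protects a fit against being evaluated at a nearby threshold. Put $A:=6/(\alpha b)$ and $\nu:=(\mu/n)^{1/3}$, and choose

$$\hat t:=\frac{\int_{-A}^A t\,e^{-\hat V(t)/\nu}\,dt}{\int_{-A}^A e^{-\hat V(t)/\nu}\,dt}. \tag{6}$$

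The stability of such weights underlies the exponential mechanism of McSherry and Talwar (2007). The bound we use for their optimization error is due to Kalai and Vempala (2006). Let $\tilde g$ minimize $\hat J(\cdot,\hat t)$ over $\mathcal G$, and forecast with

$$\hat g:=\tilde g-m,\qquad m:=\big(1+18A^2b^{-3}\big)\nu+32\,b^{-1}\sqrt{k/n}. \tag{7}$$

The constants are far from optimized. The next theorem is proved in Appendix B.

**Theorem 4 (A cautious rule).** *Let $0<\alpha<1$, $0\le\omega\le1$ and $\mu\ge1$. For all $n,k\ge1$, rule (7) is cautious on $\mathcal P_{k,\infty}$. Its regret under absolute error is*

*(i) at most $5m+1/(b\mu)$ on $\mathcal P_{k,\infty}$;*

*(ii) at most $5m$ on $\mathcal P_{k,\mu}$.*

Thus a wrong guess of the density bound affects accuracy but not the guarantee. Taking $\mu=\min\{M,n^{1/4}\}$ gives the following.

**Corollary 5.** *Under the assumptions of Theorem 2, and up to factors depending only on $\alpha$ and $\omega$,*

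$$\mathcal R_1(n,k,M)\asymp\min\Big\{n^{-1/4},\,(M/n)^{1/3}\Big\}+\sqrt{k/n}.$$

In particular, without a density bound the rate is $n^{-1/4}$ throughout the range $1\le k\le\sqrt n$.

**Remark 6.** Let $S_i(g)$ be the sum of the $i$ largest sample values of $L_g$. Then

$$\hat\Psi(g,t)=\max_{0\le i\le n}\Big\{t+\frac{S_i(g)-it}{nb}+\frac b{2\mu}\Big(1-\frac i{nb}\Big)^2\Big\}.$$

Each $S_i$ is a multiple of an empirical CVaR, so $\hat V(t)$ is the value of a linear program. The integrals in (6) are one-dimensional for every $k$.

## 4. Least squares with CVaR constraints

Squared error is strongly convex in the forecast, which removes the flat segment behind Theorem 2. The fitted threshold may still be unstable, as when the residual distribution has a gap at its quantile. The following theorem, proved in Appendix C, shows that this instability does little harm.

**Theorem 7 (Squared error).** *(i) Let $0<\alpha<1$, $0\le\omega\le1$ and $1\le k\le\sqrt n$. There are $C,C'$, depending only on $\alpha$, such that the $CL_2$ forecast lowered by $Ck/\sqrt n$ is cautious on $\mathcal P_{k,\infty}$ and has regret at most $C'k/\sqrt n$ on that class.*

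*(ii) If $2/3<\alpha<1$ and $0\le\omega\le1/4$, then $\mathcal R_2(n,k,\infty)\ge c/\sqrt n$ for an absolute constant $c>0$.*

For fixed $k$, and $\alpha,\omega$ as in Theorem 2, the price of caution over all bounded laws is therefore of order $n^{-1/2}$ for squared error and $n^{-1/4}$ for absolute error. We do not determine the optimal dependence on $k$ for squared error.

## 5. Case study: a backtest with two regimes

The $CL_1$ estimator cannot be repaired by a vanishing shift. Let $k=1$ and $\lambda:=1-3b$, and consider the law in Table 1. The last column uses $\alpha=0.95$, the level of the fitted NDX surface in Trindade et al. (2007).

**Table 1.** A four-point law.

| $X$ | $Y$ | Probability | At $\alpha=0.95$ |
|---|---|---|---|
| 0 | $0$ | $b$ | 0.050 |
| 0 | $\omega/2$ | $b+\lambda/2$ | 0.475 |
| 1 | $0$ | $b/2$ | 0.025 |
| 1 | $3\omega$ | $(b+\lambda)/2$ | 0.450 |

**Proposition 8 (Failure of $CL_1$).** *Let $2/3<\alpha<1$ and $0<\omega\le1/4$. Under the law in Table 1, as $n\to\infty$, the conditional CVaR of $CL_1$ converges in probability to $\omega$, while its pooled CVaR converges to $9\omega/8$.*

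The proof in Appendix D shows that the fit is close to one of two optimal forecasts, each with limiting probability $1/2$. Evaluating each fit on its own test set, as in fold-by-fold cross-validation, detects no violation in the limit. The violation appears only when the test errors are combined. This does not contradict Theorem 4 of Trindade et al. (2007), since here the population solution is not unique and the errors depend on the covariate.

## Appendix A. Proof of Theorem 2

By Pinsker's inequality, the total variation distance between $P^n$ and $Q^n$ is at most $\{n\chi^2(P,Q)/2\}^{1/2}$. If this distance is below $1/2$, then an event of $P^n$-probability at least $3/4$ meets every event of $Q^n$-probability at least $3/4$. Independent randomization does not affect this fact. It suffices to prove the two terms of (4) separately.

*A family of laws.* Put $w:=1/M$, or $w:=\min\{\omega/10,n^{-1/4}\}$ if $M=\infty$. Then $w\le\omega/10$. Let $\lambda:=1-3b>0$. Use one binary covariate $X$ and set the others to zero. For $|z|\le b/4$, let $P_z$ choose a row of the following table with the stated probability, and then draw $Y$ uniformly from its interval.

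| $X$ | Interval | Probability |
|---|---|---|
| 0 | $[-w,0]$ | $b/2$ |
| 0 | $[0,w]$ | $b/2+z$ |
| 0 | $[\omega/2,\ \omega/2+w]$ | $b+\lambda/2-z$ |
| 1 | $[-w,0]$ | $b/2$ |
| 1 | $[3\omega,\ 3\omega+w]$ | $(b+\lambda)/2$ |

These laws belong to $\mathcal P_{k,M}$, and $\chi^2(P_z,P_{z'})\le6(z-z')^2/b$. Hence $P_z^n$ and $P_{z'}^n$ are at distance below $1/2$ whenever $|z-z'|\le\frac14\sqrt{b/n}$.

Consider a rule that is cautious on this family and has regret at most $r>0$ throughout it. Write $T:=\hat g(0)$, $T':=\hat g(1)$ and $L:=\hat g(X)-Y$. Let $s_z$ be a minimizing threshold on the left of (3) under $P_z$. It is not random.

*The charge for pooling.* The event $S:=\{Y<0\}$ has probability $b$, and

$$[L-s_z]^+=(L-s_z)1_S+[s_z-L]^+1_S+[L-s_z]^+1_{S^c}.$$

Put $H(x):=\frac12\min\{|x|,x^2/w\}$. If $Z$ is uniform on $[0,w]$ and $x\ge0$, then $\mathbb E[x-Z]^+\ge H(x)$. In the last two terms of the display, retain only the first two rows of the table, each of which has probability at least $b/4$. Caution then gives

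$$\tfrac12\mathbb E(T+T')+\tfrac w2+\tfrac14\mathbb E H(T-s_z)\le\omega. \tag{A.1}$$

*The benchmark.* For $x=0,1$, define the convex function

$$\phi_x(y):=P_z\big(|y-Y|1_{\{X=x\}}\big)+\lambda y/2.$$

The function $\phi_1$ has slope zero on $[0,3\omega]$. The function $\phi_0$ has slope $-b$ at $0$, slope $2z$ on $[w,\omega/2]$, and positive slope at $\omega/2+w$. It therefore has a minimizer $y_0\in[0,\omega/2+w]$.

Set $y_1:=2\omega-w-y_0\in[y_0,2\omega]$. The linear forecast with values $y_0,y_1$ belongs to $\mathcal G$. Its over-prediction is at least $y_0$ on $S$ and at most $y_0$ off $S$. Its CVaR is thus $(y_0+y_1+w)/2=\omega$, so

$$R_1^*(P_z)\le\min\phi_0+\min\phi_1-\lambda(\omega-w/2).$$

The loss of the rule is $\mathbb E\phi_0(T)+\mathbb E\phi_1(T')-\frac\lambda2\mathbb E(T+T')$. Combining these facts with (A.1) yields

$$r\ \ge\ \mathbb E[\phi_0(T)-\min\phi_0]+\tfrac\lambda4\,\mathbb EH(T-s_z). \tag{A.2}$$

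Both terms on the right are nonnegative.

*A chain of laws.* Let $d:=32r/\lambda+\sqrt{32rw/\lambda}$, so that $H(d)\ge16r/\lambda$. By (A.2) and Markov's inequality,

$$P_z^n(|T-s_z|\le d)\ge3/4\qquad\text{for all }|z|\le b/4. \tag{A.3}$$

Put $z_0:=20r/\omega$. If $z_0>b/4$, then $r$ exceeds a positive constant and we are done. Assume otherwise.

At $z=z_0$, convexity gives $\phi_0(y)-\min\phi_0\ge2z_0(y-w)\ge4r$ for $y\ge\omega/5$. By (A.2), $T\le\omega/5$ with probability at least $3/4$. At $z=-z_0$, similarly, $\phi_0(y)-\min\phi_0\ge2z_0(\omega/2-y)\ge4r$ for $y\le2\omega/5$. There $T\ge2\omega/5$ with probability at least $3/4$. Together with (A.3), these statements imply

$$s_{z_0}\le\omega/5+d,\qquad s_{-z_0}\ge2\omega/5-d.$$

Divide $[-z_0,z_0]$ into $N:=\lceil8z_0\sqrt{n/b}\,\rceil$ equal steps. The events in (A.3) for consecutive grid points intersect, so the corresponding thresholds differ by at most $2d$. Consequently $\omega/5\le2d(N+1)$, which gives

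$$(r+\sqrt{rw})(1+r\sqrt n)\ge c_1$$

for some $c_1(\alpha,\omega)>0$. One of the four terms of the expanded product is at least $c_1/4$. Since $w\le1$, it follows that $r\ge c_2\min\{n^{-1/4},(nw)^{-1/3}\}$. This is the first term of (4).

*The dimension term.* This part is a standard application of Assouad's method (Tsybakov, 2009, Chapter 2). Let $\mathbf X$ be uniform on the unit vectors $\mathbf e_1,\dots,\mathbf e_k$. Take $\gamma:=\frac18\sqrt{k/n}$ and $\sigma\in\{-1,1\}^k$. Given $\mathbf X=\mathbf e_i$, draw $Y$ uniformly from $[-\omega/10,0]$ with probability $1/2+\sigma_i\gamma$, and from $[\omega/2,3\omega/5]$ otherwise.

These laws belong to $\mathcal P_{k,M}$. The conditional median belongs to $\mathcal G$ and never over-predicts by more than $7\omega/10$, so it attains $R_1^*$. The conditional absolute loss has slope $2\sigma_i\gamma$ on $[0,\omega/2]$. A forecast on the wrong side of $\omega/4$ therefore has conditional excess loss at least $\gamma\omega/2$.

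Laws differing in one sign have $\chi^2\le22\gamma^2/k$, so their $n$-fold products are at distance below $1/2$. Averaged over $\sigma$, each $\hat g(\mathbf e_i)$ is thus on the wrong side with probability at least $1/4$. The average regret is at least $\gamma\omega/8$. ∎

## Appendix B. Proof of Theorem 4

*Uniform deviations.* Write $W_{\boldsymbol\beta}:=\boldsymbol\beta'\mathbf X-Y\in[-2,2]$. Let $U$ be the supremum of $|(P_n-P)\varphi(W_{\boldsymbol\beta}+c)|$ over admissible $\boldsymbol\beta$, over $c\in\mathbb R$, and over $\varphi\in\{|\cdot|,[\cdot]^+\}$. It is enough to take $|c|\le2$, since the centered process does not change with $c$ beyond that range.

Both choices of $\varphi$ are 1-Lipschitz and vanish at zero. For each, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) bound the expected supremum by

$$4\,\mathbb E\sup_{\boldsymbol\beta,\,|c|\le2}\Big|\frac1n\sum_{i=1}^n\epsilon_i(\boldsymbol\beta'\mathbf X_i-Y_i+c)\Big|\le\frac{4(\sqrt k+3)}{\sqrt n},$$

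where the $\epsilon_i$ are independent random signs. For the last inequality, expand $\boldsymbol\beta'\mathbf X$ in an $L_2(P)$-orthonormal basis of the span of the covariates, and use $P(\boldsymbol\beta'\mathbf X)^2\le1$ with Cauchy–Schwarz. Thus

$$\mathbb EU\le32\sqrt{k/n},\qquad|\hat\Psi-\Psi|\le U/b, \tag{B.1}$$

where $\Psi$ is the population version of (5). Since $\psi(g,\cdot)$ is $b^{-1}$-Lipschitz, we also have

$$\psi\le\Psi\le\psi+1/(2b\mu), \tag{B.2}$$

and likewise for the empirical versions.

*The penalty is exact.* Let $\hat J_0$ be the infimum of $\hat J$ over $\mathcal G\times\mathbb R$. With $c=[\hat\Psi(g,t)-\omega]^+$, the pair $(g-c,t-c)$ incurs no penalty, and $\hat J(g-c,t-c)\le\hat J(g,t)-c$. Hence

$$[\hat\Psi(g,t)-\omega]^+\le\hat J(g,t)-\hat J_0. \tag{B.3}$$

Taking $\beta_0=-2-1/(2b)$ and $t=-1/(2b)$ shows, by (B.2), that $\hat J_0\le4+1/(2b)$. The infimum may therefore be restricted to pairs with $\hat\Psi\le\omega$ and $P_n|L_g|\le4+1/(2b)$. Such pairs satisfy $t\le\omega$ and $t+(P_nL_g-t)/b\le\omega$, which imply $|t|\le A$. Consequently $\hat J_0=\min_{|t|\le A}\hat V(t)$.

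*The threshold is nearly optimal.* The function $\hat V$ is Lipschitz, and it is convex because $\hat J$ is jointly convex. Let $t_0\in[-A,A]$ minimize it. Convexity and integration by parts give

$$\int_{-A}^A(\hat V-\hat J_0)e^{-\hat V/\nu}dt\le\int_{-A}^A(t-t_0)\hat V'(t)e^{-\hat V/\nu}dt\le\nu\int_{-A}^Ae^{-\hat V/\nu}dt.$$

By Jensen's inequality, $\hat V(\hat t)\le\hat J_0+\nu$. Using (B.3), we obtain

$$P_n|L_{\tilde g}|\le\hat J_0+\nu,\qquad\hat\Psi(\tilde g,\hat t)\le\omega+\nu. \tag{B.4}$$

*The threshold is stable.* Replacing one observation changes its value of $W_{\boldsymbol\beta}$ by at most $4$. It therefore changes $\hat J$, and hence $\hat V$, by at most $\kappa:=12/(bn)$ uniformly. Let $D$ be the change in $\hat V$.

Along the path $\hat V+uD$, $0\le u\le1$, the derivative of the mean (6) is $-\mathrm{Cov}_u(t,D(t))/\nu$. Here the covariance is taken under the corresponding exponential weights. Its absolute value is at most $A\kappa$, so $\hat t$ changes by at most $A\kappa/\nu$.

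A function of $n$ independent variables with bounded differences $a$ has variance at most $na^2/4$ (Boucheron et al., 2013, Corollary 3.2). Thus

$$\mathrm{Var}(\hat t)\le\frac{36A^2}{b^2n\nu^2}. \tag{B.5}$$

*Caution.* Take the nonrandom threshold $s:=\mathbb E\hat t$. By the definition of $\Psi$, (B.1) and (B.4),

$$\psi(\tilde g,s)\le\Psi(\tilde g,\hat t)+\frac{\mu(s-\hat t)^2}{2b}\le\omega+\nu+\frac Ub+\frac{\mu(s-\hat t)^2}{2b}.$$

By (B.1), (B.5) and $\mu/(n\nu^2)=\nu$, the right side has expectation at most $\omega+m$. Hence $\tilde g-m$ is cautious, by (3).

*Regret.* Let $g^*$ attain $R_1^*$, and let $t^*$ minimize $\psi(g^*,\cdot)$. By (B.2), $\Psi(g^*,t^*)\le\omega+e$ with $e=1/(2b\mu)$.

On $\mathcal P_{k,\mu}$ we may take $e=0$. Indeed, $L_{g^*}$ then has a density bounded by $\mu$, so $\psi(g^*,t^*+d)\le\psi(g^*,t^*)+\mu d^2/(2b)$ for all $d$.

In either case,

$$\hat J_0\le\hat J(g^*,t^*)\le R_1^*+U+2(e+U/b).$$

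By (B.4), the regret is at most $m+\nu+4\,\mathbb EU/b+2e\le5m+2e$. ∎

## Appendix C. Proof of Theorem 7

**Part (i).** Here $C$ denotes constants depending only on $\alpha$, and $\|\cdot\|$ is the $L_2(P)$ norm. We consider only samples in the support of $P$. Let $\hat g$ be the unshifted $CL_2$ fit, and let $\hat t$ be an empirical $\alpha$-quantile of $L_{\hat g}$. Let $g^*,t^*$ be their population counterparts. All these over-predictions and thresholds lie in $[-4,4]$. Put

$$\Delta:=\|\hat g-g^*\|,\qquad\tau:=\hat t-t^*,\qquad\delta:=k/\sqrt n\le1.$$

*Sampling error.* Define

$$\xi:=\delta+\sup_{v,B}|(P_n-P)(v1_B)|.$$

Here $v$ ranges over affine functions of $\mathbf x$ with $\|v\|\le1$. The set $B$ ranges over open and closed half-spaces of $\mathbb R^{k+1}$, and the whole space.

For fixed $v$, and sets of VC dimension at most $q$, we have $\mathbb E\sup_B|(P_n-P)(v1_B)|^2\le Cq\|v\|^2/n$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Summing over an orthonormal basis of the affine functions gives $\mathbb E\xi^2\le C\delta^2$.

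Taking $v=1$ shows that

$$P(L_{\hat g}<\hat t)\le\alpha+\xi,\qquad P(L_{\hat g}\le\hat t)\ge\alpha-\xi. \tag{C.1}$$

Integration over level sets bounds the sampling errors of $L_g$, $L_g^2$ and $[L_g-t]^+$ by $C\xi$, uniformly over $|\beta_0|\le2$ and $|t|\le4$. In particular, $g^*$ becomes feasible for (2) when lowered by at most $C\xi$. It follows that

$$\psi(\hat g,\hat t)\le\omega+C\xi,\qquad PL_{\hat g}^2\le R_2^*+C\xi. \tag{C.2}$$

Write $D:=\psi-\hat\psi$. We also have

$$|(P_n-P)(L_{\hat g}^2-L_{g^*}^2)|\le C\xi\Delta,\qquad|D(\hat g,\hat t)-D(g^*,t^*)|\le C\xi(\Delta+|\tau|). \tag{C.3}$$

For the first bound, factor the difference as $(\hat g-g^*)(L_{\hat g}+L_{g^*})$ and integrate over the level sets of the second factor. For the second, differentiate along the segment from $(g^*,t^*)$ to $(\hat g,\hat t)$. The derivative of the hinge is $\hat g-g^*-\tau$ times a half-space indicator.

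*Distance between the fits.* Both problems are strictly feasible, so they have Lagrange multipliers $\lambda^*,\hat\lambda\ge0$. Stationarity under a common shift of $g$ and $t$ gives $\lambda^*=-2PL_{g^*}$ and $\hat\lambda=-2P_nL_{\hat g}$. Hence $\lambda^*\le8$ and $|\lambda^*-\hat\lambda|\le2\Delta+C\xi$.

The population Lagrangian at $(\hat g,\hat t)$ exceeds its minimum by at least $\Delta^2$, by strong convexity in $g$. The empirical Lagrangian is minimized at $(\hat g,\hat t)$. Adding these two inequalities, and using feasibility and complementary slackness, yields

$$\Delta^2\le(P-P_n)(L_{\hat g}^2-L_{g^*}^2)+\lambda^*D(\hat g,\hat t)-\hat\lambda D(g^*,t^*).$$

By (C.3) and the bounds on the multipliers, the right side is at most $C\xi(\Delta+|\tau|+\xi)$. Therefore, for every sample,

$$\Delta^2\le C\xi(\xi+|\tau|). \tag{C.4}$$

*A common threshold.* Let $\Theta$ be the supremum of $|\tau|/\xi$ over all samples. It is a nonrandom number, at most $8/\delta$. If $\Theta\le2$, then (C.2) gives $\psi(\hat g,t^*)\le\omega+C\xi$, and we take $s:=t^*$.

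Suppose that $\Theta>2$. Then (C.4) gives $\mathbb E\Delta^2\le C\delta^2\Theta$. Fix one sample, with associated quantities $g',t',\tau',\xi'$, for which $|\tau'|\ge\xi'\Theta/2$. Assume $\tau'>0$. The other case is its mirror image and uses the other inequality in (C.1). By (C.4), $\|g'-g^*\|^2\le C\xi'\tau'$. Set

$$x:=\delta\Theta/4\le\tau'/2,\qquad s:=t^*+x.$$

For an arbitrary sample, let $F(u):=P(L_{\hat g}\le u)$. Comparison with $g^*$ and Chebyshev's inequality give

$$\alpha-F(u)\le\frac{\Delta^2}{(u-t^*)^2}\quad(u>t^*),\qquad F(u)-\alpha\le\frac{\Delta^2}{(t^*-u)^2}\quad(u<t^*). \tag{C.5}$$

For $|u-t^*|\le x$ we compare with $g'$ instead. Since $t'-u\ge\tau'/2$ and $\tau'\le8$, (C.1) gives

$$F(u)-\alpha\le\xi'+\frac{4\|\hat g-g'\|^2}{\tau'^2}\le\frac C\Theta+\frac{2\Delta^2}{x^2}. \tag{C.6}$$

Now $b\{\psi(\hat g,s)-\psi(\hat g,\hat t)\}=\int_{\hat t}^s(F(u)-\alpha)\,du$. If $\hat t\ge s$, the first bound in (C.5) makes this at most $\Delta^2/x$. If $\hat t<s$, use the second bound in (C.5) below $t^*-x$, and (C.6) on $[t^*-x,s]$. In both cases,

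$$b\{\psi(\hat g,s)-\psi(\hat g,\hat t)\}\le C\delta+5\Delta^2/x.$$

The right side has expectation at most $C\delta$.

Thus, whatever the value of $\Theta$, (C.2) gives $\mathbb E\psi(\hat g,s)\le\omega+C\delta$ for a nonrandom $s$. Lowering $\hat g$ by $C\delta$ makes it cautious. Since $|L_{\hat g}|\le4$ and $\delta\le1$, this adds $O(\delta)$ to the squared loss. The regret bound now follows from (C.2).

**Part (ii).** Let $\mathbf X=0$. For $0\le z\le b/4$, let $Y=-1$ with probability $\pi:=b/2+z$, and let $Y=0$ otherwise. A constant forecast is feasible exactly when it is at most $a_z:=\omega-\pi/b$. Since $PY-a_z=\alpha\pi/b-\omega\ge1/12$, the optimal forecast is $a_z$.

Let $T:=\hat g(0)$ for a cautious rule with regret at most $r>0$, and let $s$ be its pooled threshold. Use $[T+1-s]^+\ge T+1-s$, together with the identity

$$(1-\pi)[u]^+=(b-\pi)u+\alpha[u]^++(b-\pi)[-u]^+$$

at $u=T-s$. Caution then gives $a_z-\mathbb ET\ge\frac14\mathbb E|T-s|$.

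The regret equals $\mathbb E(T-a_z)^2+2(PY-a_z)(a_z-\mathbb ET)$. Hence $0\le a_z-\mathbb ET\le6r$ and $\mathbb E|T-s|\le24r$. It follows that $\mathbb E|T-a_z|\le54r$, so $|T-a_z|\le216r$ with probability at least $3/4$.

The sample laws at $z=0$ and $z=b/(4\sqrt n)$ are at distance below $1/2$. The two events therefore intersect, and $1/(4\sqrt n)=|a_0-a_z|\le432r$. ∎

## Appendix D. Proof of Proposition 8

Let $p_1,\dots,p_4$ be the sample frequencies of the rows of Table 1, and put $\theta:=p_3/b$, which converges to $1/2$. Write $(y_0,y_1)$ for the two values of a forecast. The statements about the sample below hold with probability tending to one.

The empirical CVaR is at least $(1-\theta)y_0+\theta y_1$. This is the average over-prediction on the third row together with mass $b-p_3$ from the first. Relax (2) by constraining only this linear form, and attach to it the multiplier $(p_4-p_3)/\theta>0$.

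The Lagrangian is minimized in $y_1$ exactly on $[0,3\omega]$. As a function of $y_0$ it has kinks at $0$ and $\omega/2$, with successive slopes $Q-2p_1$, $Q$ and $Q+2p_2$, where

$$Q:=p_1-p_2+(p_4-p_3)(1-\theta)/\theta.$$

The population value of $Q$ is zero. By the delta method, $\sqrt n\,Q$ converges to a centered normal law. This law is nondegenerate because the derivatives of $Q$ in $p_1$ and $p_2$ differ.

The relaxed problem therefore has a unique solution. It has $y_0=0$ if $Q>0$ and $y_0=\omega/2$ if $Q<0$, with $y_1=\{\omega-(1-\theta)y_0\}/\theta$. At this point $y_1>y_0\ge\max\{y_0-\omega/2,\ y_1-3\omega\}$, so the empirical CVaR equals the linear form. Hence it is also the unique solution of (2).

Consequently $(y_0,y_1)$ converges in law to $(0,2\omega)$ or $(\omega/2,3\omega/2)$, each with probability $1/2$. Both forecasts have CVaR equal to $\omega$, which proves the first assertion.

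The pooled over-predictions are bounded. Their limit law has mass $b/4$ at $2\omega$, mass $b/4$ at $3\omega/2$, and mass $b/2$ at $\omega/2$. The remaining mass is on $(-\infty,0]$. The pooled CVaR therefore converges to

$$\tfrac14\cdot2\omega+\tfrac14\cdot\tfrac{3\omega}2+\tfrac12\cdot\tfrac\omega2=\tfrac{9\omega}8.\qquad∎$$

## References

*A complete characterization of risk functionals for conformal risk control*, 2026. Preprint, arXiv:2612.14483.

Ahn, K., Jain, P., Ji, Z., Kale, S., Netrapalli, P., Shamir, G.I., 2022. Reproducibility in optimization: Theoretical framework and limits. In: Advances in Neural Information Processing Systems 35.

Angelopoulos, A.N., Bates, S., Fisch, A., Lei, L., Schuster, T., 2024. Conformal risk control. In: International Conference on Learning Representations.

Besbes, O., Rieger, A., 2026a. How risky is your data-driven policy? Preprint, arXiv:2611.04292.

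Besbes, O., Rieger, A., 2026b. Beyond expected profit: How risk aversion alters learning in the data-driven newsvendor. Preprint, arXiv:2611.04310.

Bignozzi, V., Tsanakas, A., 2016. Parameter uncertainty and residual estimation risk. *Journal of Risk and Insurance* 83, 949–978.

Boucheron, S., Lugosi, G., Massart, P., 2013. *Concentration Inequalities*. Oxford University Press, Oxford.

Chen, C., Shen, J., Deng, Z., Lei, L., 2026. Adversarially robust control of conditional value-at-risk via Rockafellar–Uryasev conformal inference. Preprint, arXiv:2606.00320.

Impagliazzo, R., Lei, R., Pitassi, T., Sorrell, J., 2022. Reproducibility in learning. In: ACM Symposium on Theory of Computing.

Kalai, A.T., Vempala, S., 2006. Simulated annealing for convex optimization. *Mathematics of Operations Research* 31, 253–266.

Ledoux, M., Talagrand, M., 1991. *Probability in Banach Spaces*. Springer, Berlin.

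McSherry, F., Talwar, K., 2007. Mechanism design via differential privacy. In: IEEE Symposium on Foundations of Computer Science.

Pitera, M., Schmidt, T., 2018. Unbiased estimation of risk. *Journal of Banking and Finance* 91, 133–145.

Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26, 1443–1471.

Trindade, A.A., Uryasev, S., Shapiro, A., Zrazhevsky, G., 2007. Financial prediction with constrained tail risk. *Journal of Banking and Finance* 31, 3524–3538.

Tsybakov, A.B., 2009. *Introduction to Nonparametric Estimation*. Springer, New York.

van der Vaart, A.W., Wellner, J.A., 1996. *Weak Convergence and Empirical Processes*. Springer, New York.

Vovk, V., Gammerman, A., Shafer, G., 2005. *Algorithmic Learning in a Random World*. Springer, New York.

Yeh, C., Christianson, N., Wierman, A., Yue, Y., 2025. Conformal risk training: End-to-end optimization of conformal risk control. In: Advances in Neural Information Processing Systems 38.
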